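\documentclass[preprint]{imsart}

\usepackage{amsthm,amsmath,amssymb}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{The Differential Inclusion Criterion for Linear Asynchronous Stochastic Approximation is Exact and Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Exactness and Undecidability in Asynchronous SA}

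\begin{abstract}
Perkins and Leslie study asynchronous stochastic approximation through a differential inclusion in which each component moves at an arbitrary speed in $[\varepsilon,1]$. The method is applied by checking stability for every $\varepsilon>0$. For linear mean fields this criterion is shown to be necessary as well as sufficient. Whenever it fails, convergence already fails with no noise, with independent and identically distributed choices of component, and with decreasing step sizes of order $1/n$. The criterion is then shown to be undecidable, with a sharp threshold. For the mean field $Mx-x$ it reduces to $\det(I-M)\neq0$ when $\|M\|_\infty\le1$, but for each $\gamma>1$ no algorithm decides it for rational $232\times232$ matrices with $\|M\|_\infty\le\gamma$. As an application, there is a linear mean field which meets the criterion but has no semialgebraic family of Lyapunov functions.
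\end{abstract}

\end{frontmatter}

\section{Introduction}

In an asynchronous learning algorithm only some components change at each iteration, and each component chooses its step size from the number of updates it has itself received. The components therefore move at different speeds. Borkar \cite{Borkar} showed that an algorithm of this type with mean field $F(\cdot)$ can be studied through an equation
\begin{equation}
\frac{dx}{dt}=D(t)F(x), \label{ODE}
\end{equation}
where $D(t)$ is a non-negative diagonal matrix. Under a balance condition linking the step sizes to the update schedule, $D(t)$ is a multiple of the identity. Yu, Wan and Sutton \cite{YWS} give a recent treatment.

Perkins and Leslie \cite{PL} dispense with the balance condition in favour of assumptions which can be checked in advance. They replace \eqref{ODE} by the differential inclusion
\begin{equation}
\frac{dx}{dt}\in\Omega^\varepsilon_K\cdot F(x),\qquad
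\Omega^\varepsilon_K:=\big\{\diag(\omega_1,\dots,\omega_K);\ \omega_i\in[\varepsilon,1]\big\}, \label{DI}
\end{equation}
and apply the theory of Bena\"{\i}m, Hofbauer and Sorin \cite{BHS}. The constant $\varepsilon$ depends on the schedule and the step sizes, and in their application they avoid calculating it by proving stability for every $\varepsilon>0$. This raises two questions. The inclusion permits speeds which vary in a hostile manner, whereas the actual schedule is a Markov chain, so could a weaker condition on $F(\cdot)$ suffice? And can the condition on $F(\cdot)$, like those on the schedule, be checked in advance?

We answer both questions in the negative for linear mean fields $F(x)=Ax$. Theorem \ref{thm:exact} shows that if \eqref{DI} is not stable for some $\varepsilon$, then the algorithm fails for an independent and identically distributed (i.i.d.) schedule and a decreasing, nearly harmonic sequence of step sizes. The sequence is shared by all components, but their counters reach a given term at different times. We use these delays to store a hostile update order in the step sizes. Theorem \ref{thm:undecidable} shows that the criterion, and hence convergence for all such schedules and step sizes, is undecidable. This happens as soon as $I+A$ is allowed to have maximum norm greater than one, even if $DA$ is stable for every constant positive diagonal $D$.

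Several earlier results are related. It is known that speeds chosen as functions of time can destabilise a stable system; see for example \cite[Appendix A.2]{Concave}. Antrobius and Zhang \cite{AZ} give a linear learning algorithm which converges with local counters but has an unstable mean equation with a global counter. In Theorem \ref{thm:exact} the local counters are themselves the cause of divergence, and the result covers every matrix. On the positive side, contractions in the maximum norm tolerate very general asynchronicity (Tsitsiklis \cite{Tsitsiklis}). If communication delays are also chosen adversarially, Chazan and Miranker \cite{CM} give an exact and easily checked criterion for linear iterations.

Without delays, Kozyakin \cite{Kozyakin} showed that the stability of desynchronised linear iterations has no semialgebraic description. Blondel and Tsitsiklis \cite{BT} proved that boundedness of all products of two matrices is undecidable, and Blondel and Canterini \cite{BC} obtained this in fixed dimension. The closest result to Theorem \ref{thm:undecidable} is the recent preprint \cite{Switched}, which transfers undecidability to the uniform stability of continuous-time switched linear systems. In those undecidability results the matrices can be chosen freely. Here each mode is a single row of one matrix, so the schedule can interrupt any intended matrix operation part of the way through. The main work is to build a mean field for which such interruptions never help. In particular we obtain the undecidability result of \cite{Switched} for modes of rank one.

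Section \ref{sec:background} fixes notation and recalls two standard tools. Section \ref{sec:exact} proves that the criterion is exact and Section \ref{sec:undecidable} that it is undecidable. Section \ref{sec:application} applies this to Lyapunov functions, and a summary follows. The routine approximation arguments are collected in an appendix.

\section{Background}
\label{sec:background}

Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the induced matrix norm and $\rho(\cdot)$ is the spectral radius. The standard basis vectors are $e_i$, and $\one$ is a vector of ones. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

\subsection{Asynchronous Stochastic Approximations}

Let $\bar I_n\subset\{1,\dots,K\}$ be the set of components updated at iteration $n$, and let $\nu_n(i):=\sum_{k\le n}\mathbb I_{\{i\in\bar I_k\}}$. For a real $K\times K$ matrix $A$, the process of \cite{PL} with mean field $Ax$ is
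\begin{equation}
x_{n+1}(i)=x_n(i)+\alpha\big(\nu_{n+1}(i)\big)\mathbb I_{\{i\in\bar I_{n+1}\}}\big[(Ax_n)(i)+V_{n+1}(i)+d_{n+1}(i)\big], \label{SA}
\end{equation}
where $V_n$ is noise and $d_n$ is a vanishing error. Its differential inclusion is
\begin{equation}
\frac{dx}{dt}\in\Omega^\varepsilon_K\cdot Ax. \label{linearDI}
\end{equation}
The solutions of \eqref{linearDI} are the solutions of $\dot x=D(t)Ax$ with $D(t)\in\Omega^\varepsilon_K$ measurable. We call \eqref{linearDI} \emph{exponentially stable} if there are $C,c>0$ such that every solution satisfies $|x(t)|\le Ce^{-ct}|x(0)|$.

Write $A_i:=e_ie_i^\top A$ for the matrix which retains only row $i$ of $A$. Moving component $i$ alone for a time $\theta$ multiplies the state by $e^{\theta A_i}$. Let $\mathcal S(A)$ be the set of finite products of the matrices $e^{\theta A_i}$ with $\theta\ge0$ and $1\le i\le K$.

After a permutation of the components, $A$ is block triangular with diagonal blocks whose directed graphs are strongly connected. We call these the \emph{irreducible blocks} of $A$. Elements of $\mathcal S(A)$ and transition matrices of $\dot x=D(t)Ax$ have the same triangular form, and their diagonal blocks are the corresponding objects for the irreducible blocks.

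We compare discrete and continuous time by the following form of Gronwall's inequality.

\begin{lemma}
\label{lem:compare}
Let $\dot y=D(t)Ay$ on $[0,T]$, where $D(t)$ is diagonal with measurable entries in $[0,C]$. Let $0<t_1<\dots<t_N\le T$, let $H_1,\dots,H_N$ be non-negative diagonal matrices, and let $y_k=y_{k-1}+H_kAy_{k-1}+w_k$ with $y_0=y(0)$. Put $k(t):=\#\{k;\ t_k\le t\}$ and suppose that
\begin{equation*}
\Delta:=\sup_{t\le T}\Big\|\sum_{k\le k(t)}H_k-\int_0^tD(s)\dd s\Big\|\le1.
\end{equation*}
Then, for a constant $C'$ which can be computed from $K$, $\|A\|$, $C$ and $T$,
\begin{equation*}
\sup_{t\le T}|y_{k(t)}-y(t)|\le C'\big(\Delta|y_0|+\max_k|w_1+\dots+w_k|\big).
\end{equation*}
\end{lemma}

\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

\subsection{Post's Correspondence Problem}

An instance of Post's correspondence problem (PCP) with five pairs consists of words $f_1,g_1,\dots,f_5,g_5$ over the alphabet $\{1,2\}$. A \emph{solution} is a non-empty word $w=a_1\cdots a_\ell$ over $\{1,\dots,5\}$ with $f_{a_1}\cdots f_{a_\ell}=g_{a_1}\cdots g_{a_\ell}$. Neary \cite{Neary} proved that no algorithm decides whether such an instance has a solution. The following matrix encoding is standard. It goes back to Paterson \cite{Paterson} and Claus; see Rote \cite{Rote} for its history.

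\begin{lemma}
\label{lem:PCP}
From an instance one can compute integer $7\times7$ matrices $G_1,\dots,G_5$, an integer vector $b$ and an integer linear functional $c$ such that $c(G_wb)>0$ if and only if $w$ is a solution. Here $G_w:=G_{a_\ell}\cdots G_{a_1}$, and $w$ may be empty.
\end{lemma}

\begin{proof}
Let $y$ and $z$ be the two concatenations read as numbers in base $3$. These numbers determine the words. Appending the letter $a$ changes $y$ and $z$ by integer affine maps, and so acts linearly on $(1,y,z,y^2,yz,z^2)$. Add a seventh coordinate $\iota$, which every letter sets to zero. Take $b=(1,0,0,0,0,0,1)^\top$ and let $c$ be the functional $1-(y-z)^2-\iota$.
\end{proof}

\section{Exactness of the Differential Inclusion}
\label{sec:exact}

We first state the result, then give the assumptions it refers to and the lemmas needed for its proof.

\subsection{Main Result}

\begin{definition}
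Fix $\beta\in(0,1)$. The process \eqref{SA} is \emph{elementary} if
\begin{itemize}
\item[(i)] $V_n=d_n=0$ for all $n$;
\item[(ii)] the sets $\bar I_n$ are i.i.d.\ singletons, with $p_i:=\mathbb P(\bar I_n=\{i\})>0$ for all $i$;
\item[(iii)] $\alpha(n)=h\big(\log(n+n_0)\big)/(n+n_0)$, where $n_0\ge1$, the function $h$ is positive and periodic, and $\log h$ is Lipschitz with constant $\beta$.
\end{itemize}
\end{definition}

Such step sizes are strictly decreasing and of order $1/n$. Their local rate of decay, as a power of $n+n_0$, lies between $1-\beta$ and $1+\beta$.

\begin{theorem}
\label{thm:exact}
For every real square matrix $A$ and every $\beta\in(0,1)$ the following are equivalent.
\begin{itemize}
\item[(i)] For every $\varepsilon\in(0,1]$, every solution of \eqref{linearDI} tends to zero.
\item[(ii)] Every process \eqref{SA} satisfying (C1)--(C3) converges to zero almost surely, from every $x_0$.
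\item[(iii)] Every elementary process converges to zero almost surely, from every $x_0$.
\item[(iv)] $A$ is Hurwitz, and $\mathcal S(B)$ is bounded for each irreducible block $B$ of $A$.
\end{itemize}
If these hold, \eqref{linearDI} is exponentially stable for every $\varepsilon$. If they fail, there is an elementary process which, for Lebesgue almost every $x_0$, almost surely does not converge to zero. If they fail and $A$ is Hurwitz, this process is unbounded, and so is a solution of \eqref{linearDI} for some $\varepsilon$.
\end{theorem}

We call $A$ \emph{asynchronously stable} when these conditions hold.

\subsection{Assumptions}

Let $\mathcal F_n$ be a filtration to which $x_n$, $\bar I_n$, $V_n$ and $d_n$ are adapted.
\begin{itemize}
\item[(C1)] The sequence $\alpha(n)$ is positive and non-increasing, with $\sum_n\alpha(n)=\infty$, $\sum_n\alpha(n)^2<\infty$ and $\sup_n\alpha(n)/\alpha(2n)<\infty$.
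\item[(C2)] There are $R\in\mathbb N$ and $\eta>0$ such that, for all $n$ and $i$,
\begin{equation*}
\mathbb P\big(i\in\bar I_{n+1}\cup\dots\cup\bar I_{n+R}\,\big|\,\mathcal F_n\big)\ge\eta.
\end{equation*}
\item[(C3)] $\mathbb E[V_{n+1}|\mathcal F_n,\bar I_{n+1}]=0$, $\sup_n\mathbb E|V_n|^2<\infty$, and $d_n\to0$ almost surely.
\end{itemize}

(C1) is the step size assumption (A2) of \cite{PL} together with square summability. (C2) holds for a controlled Markov chain which can select every component and whose transition probabilities are bounded below along a fixed strongly connected graph. Every elementary process satisfies (C1)--(C3).

The implication from (i) to (ii) is a version of \cite[Corollary 3.2]{PL}. We include a proof because we do not assume that the iterates are bounded. The new part of Theorem \ref{thm:exact} is the converse.

\begin{lemma}
\label{lem:sufficient}
If condition (iv) holds, then \eqref{linearDI} is exponentially stable for every $\varepsilon\in(0,1]$ and condition (ii) holds.
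\end{lemma}

\begin{proof}
See Appendix \ref{app:sufficient}.
\end{proof}

\subsection{Storing an Update Order in the Step Sizes}

In an elementary process $\nu_n(i)\approx p_in$. On the timescale $u=\log n$, component $i$ therefore moves at speed $h(u+\log p_i)$. This leads to the periodic equation
\begin{equation}
\frac{dy}{du}=\diag\big(h(u+s_1),\dots,h(u+s_K)\big)Ay. \label{periodic}
\end{equation}

\begin{lemma}
\label{lem:transfer}
Let $h$ be positive with period $U$, let $\log h$ be Lipschitz with constant $\beta$, and let $s_1,\dots,s_K\in\R$. Let $\Phi$ be the transition matrix of \eqref{periodic} over one period. Then there is an elementary process, in which $n_0$ may be any sufficiently large number, with the following property. Almost surely there is a proper subspace of $\R^K$ such that, for all $x_0$ outside it,
\begin{equation*}
\liminf_{k\to\infty}\ \rho(\Phi)^{-k}\,\big|x_{\lfloor e^{kU}\rfloor}\big|>0.
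\end{equation*}
\end{lemma}

\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

The speeds in \eqref{periodic} are far from arbitrary, since they are translates of one function. Any movement intended for one component is repeated by all the others at other times. We call these repetitions \emph{echoes}. They last longer in total than the intended movement and could cancel its growth. We shall confine them to a fixed number of intervals, in each of which only one component moves, and then prevent cancellation by inserting corrections between the intervals.

Let $B$ be a $K\times K$ matrix. A \emph{programme} is a finite list $(l_1,\theta_1),\dots,(l_n,\theta_n)$ of components and real weights. Its \emph{product} is $e^{\theta_nB_{l_n}}\cdots e^{\theta_1B_{l_1}}$. Write $\theta^{(l)}$ for the sum of the weights attached to component $l$, and call the programme \emph{balanced} if $\theta^{(l)}=0$ for every $l$. Balanced programmes will have no echoes. They use negative weights, but analytic continuation will let us return to positive ones.

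\begin{lemma}
\label{lem:span}
If $B$ is non-singular and irreducible, the products of balanced programmes span the space of real $K\times K$ matrices.
\end{lemma}

\begin{proof}
These products form a group which is preserved under conjugation by each $e^{tB_i}$. Their complex span $\mathcal A$ is therefore an algebra containing $I$. Differentiating the conjugation gives $[B_i,\mathcal A]\subset\mathcal A$. Differentiating $e^{sB_i}e^{tB_j}e^{-sB_i}e^{-tB_j}$ in $s$ and $t$ at zero gives $[B_i,B_j]\in\mathcal A$. Hence $\mathcal A$ contains $[\mathfrak g,\mathfrak g]$, where $\mathfrak g$ is the complex Lie algebra generated by the $B_i$.

Writing $B=(b_{ij})$, we have
\begin{equation*}
B_{i_0}B_{i_1}\cdots B_{i_n}=b_{i_0i_1}\cdots b_{i_{n-1}i_n}\,e_{i_0}e_{i_n}^\top B.
\end{equation*}
Since $B$ is irreducible and non-singular, the $B_i$ generate the full matrix algebra. In particular $\mathfrak g$ acts irreducibly on $\mathbb C^K$. A complex Lie algebra of matrices which acts irreducibly is the sum of $[\mathfrak g,\mathfrak g]$ and its centre \cite[Proposition 19.1]{Humphreys}, and the centre consists of scalars by Schur's lemma. Thus every $B_i$ lies in $\mathcal A$, so $\mathcal A$ contains all complex matrices. The products are real, so the claim follows.
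\end{proof}

\begin{lemma}
\label{lem:echo}
Let $B$ be non-singular and irreducible, of size $K\ge2$, with $\mathcal S(B)$ unbounded. Then there are $h$ and $s_1,\dots,s_K$ as in Lemma \ref{lem:transfer} for which \eqref{periodic}, with $B$ in place of $A$, has $\rho(\Phi)>1$.
\end{lemma}

\begin{proof}
We first use a finite atomic measure $\mu$ in place of $h$. Given shifts $\bar s_i$, an atom of weight $\theta$ at $y$ applies $e^{\theta B_i}$ at time $y-\bar s_i$, for each $i$. All these times will be distinct. Let $\Pi$ be the product of all the factors in order of time.

\emph{Step 1: the layout.} Put $r:=K(K-1)+1$ and $\bar s_i:=(r+1)2^i$. The differences $\bar s_l-\bar s_i$ with $l\ne i$ are distinct and non-zero. List them, together with $0$, as $z_1<\dots<z_r$.

To \emph{install} a programme $(l_k,\theta_k)_{k\le n}$ at an integer $u$, add to $\mu$ an atom of weight $\theta_k$ at $u+k/(n+1)+\bar s_{l_k}$ for each $k$. This contributes factors in the $r$ unit intervals which start at $u+z_1,\dots,u+z_r$. The interval starting at $u$ contributes the product of the programme. For $l\ne i$, the interval starting at $u+\bar s_l-\bar s_i$ contributes the echo $e^{\theta^{(l)}B_i}$.

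Install a \emph{main} programme at $0$, and a \emph{correcting} programme at $z_f+f$ for each $f=1,\dots,r$. The $r+1$ points of installation are distinct modulo $r+1$, while each $z_f$ is a multiple of $r+1$. So no two of the unit intervals coincide. Let $C_f$ be the contribution of the main programme in the interval starting at $z_f$, and let $g_f$ be the product of the $f$th correcting programme. If all the correcting programmes are balanced, their echoes equal $I$ and
\begin{equation}
\Pi=g_rC_r\cdots g_1C_1. \label{balanced}
\end{equation}

\emph{Step 2: the choice of programmes.} Take a sequence of main programmes with positive weights whose products tend to infinity in norm. Every echo has norm at least $1$, because $B_i$ has rank one and $K\ge2$. Hence $\prod_f\|C_f\|\to\infty$. Pass to a subsequence along which $C_f/\|C_f\|\to T_f\ne0$ for each $f$.

The multilinear form $(g_1,\dots,g_r)\mapsto\tr(g_rT_r\cdots g_1T_1)$ is not identically zero. Indeed, suitable matrix units $g_f$ make it a product of one non-zero entry from each $T_f$. By Lemma \ref{lem:span} it is non-zero at the products of some balanced programmes. Fix the lists of components of these programmes, and regard their weights as a variable vector $\theta$.

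Let $\Psi(\theta)$ be the trace of $\Pi$, including the echoes of the correcting programmes, with each $C_f$ replaced by $T_f$. This is an entire function of $\theta$, and by \eqref{balanced} it is not identically zero. So $\Psi(\theta)\ne0$ for some $\theta$ with all entries positive. With this $\theta$ fixed,
\begin{equation*}
\tr\Pi=\big(\Psi(\theta)+o(1)\big)\prod_f\|C_f\|
\end{equation*}
along the sequence of main programmes. Choose one for which $|\tr\Pi|>K$. Then $\mu$ is positive and $\rho(\Pi)>1$.

\emph{Step 3: smoothing.} Let all the times $y-\bar s_i$ lie in $(-\Lambda,\Lambda)$. For $\Theta>0$ put $s_i:=\Theta\bar s_i$ and
\begin{equation*}
h(u):=\sum_{n\in\mathbb Z}\int\frac\beta2\exp\big\{-\beta|u-\Theta(y+2n\Lambda)|\big\}\,\mu(\mathrm dy).
\end{equation*}
Then $h$ is positive with period $2\Theta\Lambda$. Each term changes by a factor of at most $e^{\beta|v|}$ when $u$ changes by $v$, so $\log h$ is Lipschitz with constant $\beta$.

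Cut $[-\Lambda,\Lambda]$ into intervals, each containing exactly one of the times $y-\bar s_i$, in its interior, and dilate them by $\Theta$. On the interval belonging to $(y,i)$, the integral of $h(u+s_j)$ tends to $\mu(\{y\})\mathbb I_{\{j=i\}}$ as $\Theta\to\infty$. By Gronwall's inequality the transition matrix over this interval tends to $e^{\mu(\{y\})B_i}$. The transition matrix over a period therefore tends to $\Pi$, and has spectral radius greater than $1$ for large $\Theta$. This spectral radius does not depend on where the period starts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

By Lemma \ref{lem:sufficient}, (iv) implies exponential stability, (i) and (ii). Condition (iii) is a special case of (ii).

Suppose that (iv) fails. If $A$ is not Hurwitz, $h\equiv1$ gives $\rho(\Phi)\ge1$. If $A$ is Hurwitz, some irreducible block $B$ has $\mathcal S(B)$ unbounded. This block is Hurwitz, so it is non-singular and has size at least $2$. Apply Lemma \ref{lem:echo} to it, and give the remaining components arbitrary shifts. By the triangular form, $\rho(\Phi)>1$.

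After a linear change of time, solutions of \eqref{periodic} solve \eqref{linearDI} with $\varepsilon=\min h/\max h$. Hence (i) fails, with an unbounded solution if $\rho(\Phi)>1$. Lemma \ref{lem:transfer} and Fubini's theorem give the required elementary process, so (iii) and (ii) fail too. \hfill$\square$

\begin{remark}
Assuming bounded iterates, as in (A1) of \cite{PL}, does not remove the failure. Replace $Ax$ by $F(x)=\mathrm{sat}(x+Ax)-x$, where $\mathrm{sat}$ clips each component to $[-1,1]$. This agrees with $Ax$ near zero. For large $n_0$ each step is a bi-Lipschitz map which preserves the cube $[-1,1]^K$, and for $x_0$ in the cube (A1)--(A5) of \cite{PL} all hold. If $x_n\to0$, the process is eventually linear, so some $x_n$ lies in the image at time $n$ of the subspace of Lemma \ref{lem:transfer}. Almost surely this occurs only for a null set of $x_0$.
\end{remark}

\begin{remark}
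Elementary processes meet all of Borkar's conditions on the step sizes alone, as listed in \cite[Section 2.1]{YWS}, and update every component a positive proportion of the time. The remaining balance condition therefore cannot be omitted, even for i.i.d.\ schedules.
\end{remark}

\section{Undecidability of Asynchronous Stability}
\label{sec:undecidable}

\subsection{Main Result}

\begin{theorem}
\label{thm:undecidable}
Let $A=M-I$.
\begin{itemize}
\item[(a)] If $\|M\|\le1$, then $A$ is asynchronously stable if and only if $\det A\ne0$.
\item[(b)] Fix $\gamma>1$. From an instance of PCP with five pairs one can compute a rational $232\times232$ matrix $M$ with $\|M\|\le\gamma$ such that $A$ is asynchronously stable if and only if the instance has no solution. Moreover $DA$ is Hurwitz for every positive diagonal $D$, whether or not there is a solution.
\end{itemize}
In particular, each of the four conditions of Theorem \ref{thm:exact} is undecidable.
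\end{theorem}

The mean field in (b) has three layers of components. Two layers, $X$ and $Y$, form an oscillator which keeps its amplitude only if they are updated alternately and in full. The third layer, $Z$, observes the order of the updates within $X$. It penalises every order except those which make a clean choice from each of seven pairs, rather as an arbiter does in an asynchronous circuit. These choices apply the matrices of Lemma \ref{lem:PCP} to a small signal carried by the oscillation. The amplitude can grow persistently only if they spell a solution.

\subsection{Notation}

Write $\av v$ for the mean of the entries of a vector, and $v^\circ:=v-\av v\one$. Use a rational basis to identify the space $\R^7$ of Lemma \ref{lem:PCP} with $\{\xi\in\R^8;\ \av\xi=0\}$. Put $m:=7$ and define linear maps on $\R^8$ by
\begin{equation*}
W_av:=G_av^\circ\quad(1\le a\le5),\qquad W_6v:=\av v\,b,\qquad W_7v:=c(v^\circ)\one,
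\end{equation*}
and $W_{-j}:=0$ for $1\le j\le m$. Let $\delta>0$ be rational. Multiplying $G_a$, $b$ and $c$ by a small positive rational preserves Lemma \ref{lem:PCP}, apart from integrality, so we may assume that $\|W_j\|\le\delta$ for all $j$. From now on all constants, including those in $O(\cdot)$ and in the phrase ``$\delta$ is small'', are independent of the instance.

The state $x=(X,Y,Z)$ consists of $Y\in\R^8$ and of $X^j,Z^j\in\R^8$ for $j\in\{\pm1,\dots,\pm m\}$. Thus $X$ and $Z$ each have $q:=112$ entries, and $K=232$. Define $Mx=(\hat X,\hat Y,\hat Z)$ by
\begin{equation}
\begin{aligned}
\hat X^j&:=-\av Y\one-\delta Y^\circ,\\
\hat Y&:=(1-4m\delta)\av X\one+4\delta\sum_jZ^j,\\
\hat Z^j&:=\tfrac14\Big[\big(2\av{X^j}-\av{X^{-j}}\big)\one+W_j\big(X^j-X^{-j}\big)\Big].
\end{aligned}
\label{M}
\end{equation}
For small $\delta$, the absolute row sums of $M$ are at most $1$ in $X$ and $Z$, and equal $1+4m\delta$ in $Y$. The diagonal of $M$ is zero. Let $P_i:=I+A_i$ be the \emph{update} of component $i$, which overwrites $x(i)$ with $(Mx)(i)$. Then
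\begin{equation}
e^{\theta A_i}=e^{-\theta}I+(1-e^{-\theta})P_i. \label{convex}
\end{equation}
It therefore suffices to study sequences of updates.

Given such a sequence, ignore the updates of $Z$ and divide the rest into \emph{phases}: maximal stretches of updates of $X$ alone, or of $Y$ alone. A phase is \emph{complete} if it updates every entry of its layer. Consider consecutive complete phases $\mathsf X_0,\mathsf Y_0,\mathsf X_1,\mathsf Y_1,\dots$, and call the pair $\mathsf X_t,\mathsf Y_t$ \emph{round} $t$. Fix $\sigma_0=\pm1$ and put $\sigma_t:=(-1)^t\sigma_0$. At the end of $\mathsf X_t$ all the vectors $X^j$ are equal. Write their common value as $\sigma_tv_t$, and put
\begin{equation*}
r_t:=\av{v_t},\qquad \xi_t:=v_t^\circ.
\end{equation*}
The \emph{reading} $z^j_t(k)$ is the value of $4\sigma_tZ^j(k)$ at the last update of $Y(k)$ in $\mathsf Y_t$. By \eqref{M},
\begin{equation}
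r_{t+1}-r_t=\delta\Big(\sum_j\av{z_t^j}-4mr_t\Big),\qquad \xi_{t+1}=\delta^2\sum_j(z^j_t)^\circ. \label{general}
\end{equation}

From the start of $\mathsf Y_{t-1}$ to the end of $\mathsf Y_t$, each entry $\sigma_tX^j(k)$ first has the \emph{old} value $-v_{t-1}(k)$. From its first update in $\mathsf X_t$ onwards it has the \emph{new} value $v_t(k)$. Call round $t\ge1$ \emph{orderly} if each pair $\{j,-j\}$ has a member $j$, the \emph{winner}, such that
\begin{itemize}
\item[(i)] all readings $z_t^j(k)$ come from updates of $Z$ made while $X^j$ was entirely new and $X^{-j}$ entirely old;
\item[(ii)] all readings $z_t^{-j}(k)$ come from updates made while both were entirely new.
\end{itemize}
In this case $z^j_t=(2r_t+r_{t-1})\one+W_j(v_t+v_{t-1})$ and $z_t^{-j}=r_t\one$. Let $S_t\subset\{1,\dots,m\}$ be the set of positive winners. Then \eqref{general} becomes
\begin{equation}
\begin{aligned}
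r_{t+1}-r_t&=\delta\Big[m(r_{t-1}-r_t)+\mathbb I_{\{7\in S_t\}}\,c(\xi_t+\xi_{t-1})\Big],\\
\xi_{t+1}&=\delta^2\Big[\mathbb I_{\{6\in S_t\}}(r_t+r_{t-1})b+\sum_{a\in S_t,\,a\le5}G_a(\xi_t+\xi_{t-1})\Big].
\end{aligned}
\label{orderly}
\end{equation}
Any set $S_t$ can be obtained: for each intended winner $j$ update all of $X^j$, $Z^j$, $X^{-j}$ and $Z^{-j}$ in this order, and finally update all of $Y$.

\subsection{Growth when a Solution Exists}

\begin{lemma}
\label{lem:yes}
If the instance has a solution and $\delta$ is small, some product of the $P_i$ has spectral radius greater than $1$.
\end{lemma}

\begin{proof}
Let $w=a_1\cdots a_\ell$ be a solution. Start with every entry equal to $1$, and regard this as the end of round $0$ with $\sigma_0=1$. Then $r_0=r_1=1$ and $\xi_0=\xi_1=0$. Perform $2\ell+3$ orderly rounds with the sets
\begin{equation*}
\{6\},\ \emptyset,\ \{a_1\},\ \emptyset,\ \dots,\ \{a_\ell\},\ \emptyset,\ \{7\}.
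\end{equation*}
By \eqref{orderly}, for $0\le k\le\ell$,
\begin{equation*}
\xi_{2k+2}=\delta^{2k+2}(r_0+r_1)G_{a_k}\cdots G_{a_1}b,\qquad \xi_{2k+3}=0,
\end{equation*}
and also $\xi_{2\ell+4}=0$. The $r_t$ remain positive.

The quantity $r_t+m\delta r_{t-1}$ is unchanged by every round except the last. That round adds $g(r_0+r_1)$ to it, where $g:=\delta^{2\ell+3}c(G_wb)>0$. It is therefore multiplied by at least $1+g$. The last two values of $\xi_t$ are again zero, so the same list of updates can be repeated indefinitely with the same gain. Its product has spectral radius at least $1+g$.
\end{proof}

\subsection{Boundedness when no Solution Exists}

We must now control every sequence of updates. The first lemma shows that substantial growth can take place only over consecutive complete phases. Put $\kappa:=1/(2q^3)$.

\begin{lemma}
\label{lem:rigid}
Suppose that $\delta$ is small and some product of the $P_i$ has norm greater than $2$. Then there is a sequence of updates, with all states in the unit ball, which contains consecutive complete phases $\mathsf X_0,\mathsf Y_0,\dots,\mathsf X_T$ such that, for a suitable $\sigma_0$,
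\begin{equation}
1-\kappa\le r_t\le1,\qquad |r_{t+1}-r_t|\le24m\delta,\qquad |\xi_t|\le2\delta,\qquad r_T-r_1\ge\kappa/2. \label{rise}
\end{equation}
\end{lemma}

\begin{proof}
Choose an initial state whose norm is more than doubled. Stop when the norm first attains its maximum, and rescale. This gives states $x_0,\dots,x_N$ with $|x_0|<1/2$, $|x_N|=1$ and $|x_s|<1$ for $s<N$. Put $\delta_1:=12m\delta$. By \eqref{M}, an update of $X$ writes a value within $\delta_1$ of $-\av Y$, and an update of $Y$ writes a value within $\delta_1$ of $\av X$.

Define the \emph{amplitude} of a phase to be the absolute value of the mean of its layer at the end of the phase. Call the phase \emph{strong} if its amplitude is at least $1-\kappa$. We claim that a strong phase is complete.

Let $L$ be its layer, $L'$ the other of $X$ and $Y$, and $\sigma$ the sign of $\av L$ at the end of the phase. Put $\sigma':=-\sigma$ if $L=X$, and $\sigma':=\sigma$ if $L=Y$. In both cases, up to an error of $\delta_1$, an update writes $\sigma'\av{L'}$ into an entry of $\sigma L$, or writes $-\sigma\av L$ into an entry of $\sigma'L'$.

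At the end of the phase every entry of $\sigma L$ is at least $1-q\kappa>1/2$, so each has been updated at some time. Take the most recent update of each entry, and let $s_1$ and $s_2$ be the earliest and the latest of these times. At time $s_2$ we have $\sigma'\av{L'}\ge1-q\kappa-\delta_1$. Every entry of $\sigma'L'$ is then at least
\begin{equation*}
1-q^2\kappa-q\delta_1=1-\frac1{2q}-q\delta_1.
\end{equation*}
Between $s_1$ and $s_2$ one entry of $\sigma L$ is positive, so $-\sigma\av L\le1-1/q$. If $L'$ were updated in this interval, the last such update would leave an entry of $\sigma'L'$ at most $1-1/q+\delta_1$ at time $s_2$. This is impossible for small $\delta$. Hence $s_1$ and $s_2$ belong to the same phase, which proves the claim.

During a strong phase the other layer is constant, and the absolute value of its mean is within $\delta_1$ of the amplitude. In particular it exceeds $1/2$. So every strong phase has a preceding phase, and their amplitudes differ by at most $\delta_1$.

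Only updates of $Y$ can increase the norm, so step $N$ updates $Y$. The phase of $X$ before it has amplitude at least $1-\delta_1$. Go back from this phase for as long as the phases are strong, and discard the earliest of them if it is a phase of $Y$. We obtain complete phases $\mathsf X_0,\mathsf Y_0,\dots,\mathsf X_T$, at the ends of which $\av X$ alternates in sign from round to round. Choose $\sigma_0$ so that $r_t>0$. Then $r_0\le1-\kappa+2\delta_1$, $|r_{t+1}-r_t|\le2\delta_1$ and $r_T\ge1-\delta_1$. For small $\delta$ it follows that $T\ge2$ and $r_T-r_1\ge\kappa-5\delta_1\ge\kappa/2$. Finally $|\xi_t|=\delta|Y^\circ|\le2\delta$.
\end{proof}

The next lemma shows that a round which is not orderly loses more amplitude than it can later recover by corrupting $\xi_t$.

\begin{lemma}
\label{lem:no}
If the instance has no solution and $\delta$ is small, every product of the $P_i$ has norm at most $2$.
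\end{lemma}

\begin{proof}
Suppose not, and consider rounds $t=1,\dots,T-1$ from Lemma \ref{lem:rigid}. All readings have absolute value at most $4$.

\emph{Step 1: stale readings.} Call $z_t^j(k)$ \emph{fresh} if $Z^j(k)$ was updated between the readings of rounds $t-1$ and $t$, and \emph{stale} otherwise. A stale reading satisfies $z_t^j(k)=-z^j_{t-1}(k)$.

For fixed $j$ and $k$, divide the rounds into runs, each consisting of a fresh reading and the stale ones which follow it. There may also be an initial run of stale readings. Call a reading \emph{kept} if it is fresh and starts a run of odd length. Let $\tilde z_t^j(k)$ equal $z_t^j(k)$ if this reading is kept, and zero otherwise. Since signs alternate within a run,
\begin{equation}
\Big|\sum_tz_t^j(k)-\sum_t\tilde z_t^j(k)\Big|\le4. \label{stale}
\end{equation}

\emph{Step 2: pairs of fresh readings.} Suppose that a fresh reading $z^j_t(k)$ was computed when proportions $\phi$ of $X^j$ and $\phi'$ of $X^{-j}$ were new. By \eqref{M} and \eqref{rise},
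\begin{equation}
z_t^j(k)=(4\phi-2\phi'-1)r_t+O(\delta)\le3r_t+O(\delta). \label{fresh}
\end{equation}
Suppose that $z_t^{-j}(k)$ is also fresh and was computed later, when these proportions were $\psi\ge\phi$ and $\psi'\ge\phi'$. Then
\begin{equation}
z^j_t(k)+z_t^{-j}(k)=4r_t-2r_t\big[(1-\phi)+\phi'+(\psi-\phi)+2(1-\psi')\big]+O(\delta). \label{pair}
\end{equation}
The bracket is a non-negative multiple of $1/8$. It vanishes only when $(\phi,\phi',\psi,\psi')=(1,0,1,1)$.

Call a round \emph{good} if all its readings are kept and all these brackets vanish, and \emph{bad} otherwise. A good round is orderly. Indeed, at most one of $X^j$ and $X^{-j}$ can be entirely new while the other is entirely old, so the winner does not depend on $k$.

In any round, \eqref{fresh} and \eqref{pair} give $\tilde z_t^j(k)+\tilde z_t^{-j}(k)\le4r_t+O(\delta)$ for all $j$ and $k$. In a bad round at least one of these bounds improves by $r_t/4$. Averaging over the eight values of $k$ and using \eqref{rise}, we find for a bad round and small $\delta$ that
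\begin{equation}
\sum_j\av{\tilde z^j_t}-4mr_t\le-\frac{r_t}{32}+O(\delta)\le m(r_{t-1}-r_t)-\frac1{64}. \label{bad}
\end{equation}

\emph{Step 3: the signal.} Let $\mathcal C$ be the closed convex cone generated by the vectors $G_wb$, including $b$. It is mapped into itself by each $G_a$. As there is no solution, $c\le0$ on $\mathcal C$. Let $\chi_t\le2\delta$ be the distance from $\xi_t$ to $\mathcal C$. In a good round, \eqref{general}, \eqref{orderly} and $\|W_j\|\le\delta$ give
\begin{equation}
\sum_j\av{\tilde z^j_t}-4mr_t\le m(r_{t-1}-r_t)+\delta(\chi_t+\chi_{t-1}), \label{good}
\end{equation}
and
\begin{equation*}
\chi_{t+1}\le5\delta^3(\chi_t+\chi_{t-1})\le\tfrac14(\chi_t+\chi_{t-1}).
\end{equation*}
Let $n_b$ be the number of bad rounds and $\Sigma:=\sum_{t=0}^T\chi_t$. Then $\Sigma\le4\delta+2\delta n_b+\Sigma/2$, so $\Sigma\le4\delta(2+n_b)$.

\emph{Step 4: summation.} Sum the first equation of \eqref{general} over $t=1,\dots,T-1$. By \eqref{stale}, \eqref{bad} and \eqref{good},
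\begin{align*}
\frac{r_T-r_1}{\delta}&\le8m+m(r_0-r_{T-1})-\frac{n_b}{64}+2\delta\Sigma\\
&\le9m+16\delta^2-n_b\Big(\frac1{64}-8\delta^2\Big)\le10m.
\end{align*}
For small $\delta$ this contradicts $r_T-r_1\ge\kappa/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:undecidable}}

(a) If $\|M\|\le1$, then $\|I+\theta A_i\|\le1$ for $\theta\in[0,1]$. Hence $\|e^{\theta A_i}\|\le1$ for all $\theta\ge0$, and $\mathcal S(A)$ is bounded. The eigenvalues of $M$ lie in the closed unit disc, so $A$ is Hurwitz exactly when it is non-singular. Now apply condition (iv) of Theorem \ref{thm:exact}.

(b) Fix a small rational $\delta$ with $1+4m\delta\le\gamma$, and take $M$ from \eqref{M}. Let $\Gamma$ be diagonal, with entries $1$ on $X$ and $Z$ and $2m$ on $Y$. Let $M_0$ be the matrix \eqref{M} with $\delta=0$ and all $W_j=0$. In $x^\top\Gamma M_0x$ the terms coupling $X$ and $Y$ cancel. In the Euclidean norm $|\hat Z|_2\le\frac34|X|_2$, so $x^\top\Gamma M_0x\le\frac38x^\top\Gamma x$. Since $M-M_0=O(\delta)$, for small $\delta$ we have
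\begin{equation*}
x^\top\Gamma Ax\le-\tfrac12x^\top\Gamma x.
\end{equation*}
Thus $x^\top\Gamma D^{-1}x$ is a strict Lyapunov function for $\dot x=DAx$, and $DA$ is Hurwitz for every positive diagonal $D$.

If there is no solution, $\mathcal S(A)$ is bounded by Lemma \ref{lem:no} and \eqref{convex}, so condition (iv) holds. If there is a solution, Lemma \ref{lem:yes} and \eqref{convex} with large $\theta$ give an element of $\mathcal S(A)$ with spectral radius greater than $1$. One of its diagonal blocks has unbounded powers, so condition (iv) fails. \hfill$\square$

\begin{remark}
The same dichotomy applies to the switched system with the rank one modes $A_1,\dots,A_K$. Either all its transition matrices have norm at most $2$, or it has an exponentially growing solution, and no algorithm can tell which.
\end{remark}

\section{An Application: Limits of the Lyapunov Method}
\label{sec:application}

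Perkins and Leslie verify their criterion for the policy updates of an actor-critic algorithm by giving one Lyapunov function which works for all $\varepsilon$. We show that even for linear mean fields such a function need not exist in any of the usual classes, such as polynomial, rational, polyhedral or piecewise quadratic functions. This remains so if it may depend on $\varepsilon$ in an algebraic way. Recall that a function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

\begin{definition}
A \emph{semialgebraic Lyapunov family} for $A$ is a semialgebraic function $\mathcal L:(0,1]\times\R^K\to[0,\infty)$ such that, for each $\varepsilon$,
\begin{itemize}
\item[(i)] $\mathcal L(\varepsilon,\cdot)$ is locally Lipschitz and vanishes exactly at the origin;
\item[(ii)] $\nabla_x\mathcal L(\varepsilon,x)^\top DAx\le0$ for all $D\in\Omega_K^\varepsilon$, at every $x$ where $\mathcal L(\varepsilon,\cdot)$ is differentiable.
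\end{itemize}
\end{definition}

\begin{corollary}
For every $\gamma>1$ there is a rational matrix $M$ with $\|M\|\le\gamma$ such that $M-I$ is asynchronously stable but has no semialgebraic Lyapunov family.
\end{corollary}

\begin{proof}
Suppose that $A$ has such a family. Inequality (ii) extends to limits of gradients and their convex combinations, that is, to the generalised gradient of Clarke \cite{Clarke}. So $\mathcal L(\varepsilon,\cdot)$ does not increase along solutions of \eqref{linearDI}. By (i) the origin is Lyapunov stable, and by linearity all solutions are bounded. For a matrix from Theorem \ref{thm:undecidable}(b), Theorem \ref{thm:exact} then shows that the instance has no solution.

For rational $A$, the existence of a family defined by a given Boolean formula in polynomials of given degrees is a first order sentence about the ordered field of real numbers. It is therefore decidable, by Tarski's theorem \cite{Tarski}. If the corollary were false, we could decide PCP by searching in parallel for a solution and for a family.
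\end{proof}

Nor can the difficulty be avoided by checking one sufficiently small value of $\varepsilon$.

\begin{corollary}
No algorithm assigns to each rational $232\times232$ matrix $A$ a rational $\varepsilon(A)\in(0,1]$ such that exponential stability of \eqref{linearDI} at $\varepsilon(A)$ implies asynchronous stability.
\end{corollary}

\begin{proof}
The inclusion \eqref{linearDI} is exponentially stable exactly when, for some integer $T$, the supremum of the norms of its transition matrices over $[0,T]$ is less than $1$. For rational $A$ and $\varepsilon$ this supremum can be computed to any accuracy. To do so, average $D(t)$ over intervals of length $1/N$, round the averages to a rational grid of mesh at most $1/N$ in $[\varepsilon,1]$, and apply Lemma \ref{lem:compare} to the finitely many resulting Euler products. Hence there is a search which terminates exactly when \eqref{linearDI} is exponentially stable. Running it at $\varepsilon(A)$, in parallel with a search for a solution, would decide PCP.
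\end{proof}

\section{Summary}

For linear mean fields, stability of the Perkins--Leslie inclusion for every $\varepsilon>0$ cannot be replaced by a weaker condition. It is already required by i.i.d.\ schedules with decreasing step sizes of order $1/n$. No algorithm can check this condition, so any computable test for it must reject some mean fields for which the process always converges. Among bounds on $\|M\|_\infty$, the bound $1$ is the largest under which the question is decidable.

These results concern convergence for all admissible schedules and step sizes. The divergent processes use very unequal selection probabilities, and their values of $n\alpha(n)$ oscillate slowly over a wide range. We make no claim about deciding convergence for one given $\varepsilon$, or about exactness of the inclusion for general non-linear mean fields.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:compare}}
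\label{app:compare}

Both $|y(t)|$ and $|\dot y(t)|$ are at most $(1+C\|A\|)e^{C\|A\|T}|y_0|$. Integration by parts gives
\begin{equation*}
\Big|\sum_{k\le k(t)}H_kAy(t_k)-\int_0^tD(s)Ay(s)\dd s\Big|\le C_1\Delta|y_0|,
\end{equation*}
where $C_1:=\|A\|(1+T)(1+C\|A\|)e^{C\|A\|T}$. The error $g(t):=|y_{k(t)}-y(t)|$ therefore satisfies
\begin{equation*}
g(t)\le C_1\Delta|y_0|+\max_k|w_1+\dots+w_k|+\|A\|\sum_{k\le k(t)}\|H_k\|\,g(t_k-).
\end{equation*}
Since $\sum_k\|H_k\|\le K(CT+1)$, the discrete Gronwall inequality completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:sufficient}}
\label{app:sufficient}

\emph{The inclusion.} By the triangular form and variation of constants, it suffices to treat one irreducible block $B$. Since $B_i^2=b_{ii}B_i$ and $B_i\ne0$, boundedness of $\mathcal S(B)$ forces $b_{ii}<0$. Thus $B_i=|b_{ii}|(P_i-I)$, where $P_i:=\lim_{\theta\to\infty}e^{\theta B_i}$. Following Rota and Strang \cite{RS}, use the norm $|x|_*:=\sup_{S\in\mathcal S(B)}|Sx|$, in which each $P_i$ is non-expansive. Choose $T$ with $\|e^{\varepsilon TB}\|_*\le1/2$.

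The transition matrix of $\dot x=D(t)Bx$ over $[0,T]$ is the expectation of a random product, in which $P_i$ is applied at the points of a Poisson process of rate $|b_{ii}|D_{ii}(t)$. Split each of these independent processes into one of rate $|b_{ii}|\varepsilon$ and an independent remainder. The remainders are all empty with probability at least $\pi:=e^{T\tr B}$, and conditionally on this the expected product is $e^{\varepsilon TB}$. The transition matrix therefore has $*$-norm at most $1-\pi/2$, for every $D(\cdot)$ with values in $\Omega^\varepsilon$. This proves exponential stability.

\emph{The process.} Put $a_n(i):=\alpha(\nu_n(i))\mathbb I_{\{i\in\bar I_n\}}$ and $\tau_n:=\sum_{k\le n}\alpha(k)$. Fix $i$, and let $J_k$ indicate that $i$ is updated in $(kR,(k+1)R]$. By (C2) and the martingale strong law, $\liminf_n\nu_n(i)/n\ge\eta/R$ almost surely. So by (C1), $a_n(i)\le C\alpha(n)$ for all $n$ and $i$, with a finite random $C\ge1$.

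The martingale series $\sum_k\alpha((k+1)R)\big(J_k-\mathbb E[J_k|\mathcal F_{kR}]\big)$ converges almost surely. An update in $(kR,(k+1)R]$ has step size at least $\alpha((k+1)R)$. Hence, as $n\to\infty$ and uniformly in $n'>n$,
\begin{equation}
\frac\eta R(\tau_{n'}-\tau_n)-o(1)\le\sum_{k=n+1}^{n'}a_k(i)\le C(\tau_{n'}-\tau_n). \label{speeds}
\end{equation}
The series $\sum_na_n(i)V_n(i)$ also converges almost surely, because by (C3) it is a martingale whose conditional variances have an almost surely finite sum.

Fix a sample path with these properties and with $d_n\to0$. By exponential stability there is a $T$ such that $|y(T)|\le|y(0)|/2$ whenever $\dot y=D(t)Ay$ and the diagonal entries of $D(t)$ lie in $[\eta/R,C]$. Let $n'$ be the last index with $\tau_{n'}\le\tau_n+T$. Apply Lemma \ref{lem:compare} to iterations $k=n+1,\dots,n'$, placed at the times $\tau_k-\tau_n$.

By \eqref{speeds} and Helly's selection theorem, every subsequence of the cumulative step sizes has a further subsequence which converges to $\int_0^tD(s)\dd s$ for some such $D(\cdot)$. The convergence is uniform, because the functions are monotone and the limit is continuous. We may therefore choose $D(\cdot)$, depending on $n$, so that $\Delta\to0$. The accumulated noise and error terms also tend to zero. It follows that
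\begin{equation*}
|x_{n'}|\le\big(\tfrac12+o(1)\big)|x_n|+o(1),\qquad \max_{n\le k\le n'}|x_k|\le O(|x_n|)+o(1).
\end{equation*}
Iterating these bounds gives $x_n\to0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:transfer}}
\label{app:transfer}

Translating $h$ and the shifts in opposite directions leaves \eqref{periodic} unchanged, so we may assume that $\sum_ie^{s_i}=1$. Take the elementary process with this $h$ and with $p_i:=e^{s_i}$. Let $n_0$ be large enough that $\alpha(1)\|A\|<1$, so that every step is an invertible linear map. We may take $\Phi$ to be the transition matrix over $[0,U]$.

Put $N_k:=\lfloor e^{kU}\rfloor$, and let $\Phi_k$ be the random matrix taking $x_{N_k}$ to $x_{N_{k+1}}$. Almost surely $\nu_n(i)=p_in+O(n^{3/4})$. Hence, uniformly for $u\in[kU,(k+1)U]$,
\begin{equation*}
\sum_{\nu=\nu_{N_k}(i)+1}^{\nu_{\lfloor e^u\rfloor}(i)}\alpha(\nu)=\int_{kU}^uh(v+s_i)\dd v+O(e^{-kU/4}).
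\end{equation*}
Lemma \ref{lem:compare}, with iteration $n$ placed at time $\log n-kU$, gives $\Phi_k=\Phi+O(e^{-kU/4})$.

Let $\zeta$ be a non-zero complex row vector with $\zeta\Phi=\lambda\zeta$ and $|\lambda|=\rho(\Phi)>0$. Choose an operator norm in which $\Phi$, and hence $\Phi_k$ for all large $k$, has norm less than $|\lambda|e^{U/8}$. Fix a large $k$ and put $\zeta_j:=\lambda^{k-j}\zeta\Phi_{j-1}\cdots\Phi_k$ for $j\ge k$. Then $\zeta_k=\zeta$ and
\begin{equation*}
\zeta_{j+1}-\zeta_j=\lambda^{k-j-1}\zeta(\Phi_j-\Phi)\Phi_{j-1}\cdots\Phi_k=O\big(e^{-jU/4}e^{(j-k)U/8}\big).
\end{equation*}
These increments have total size $O(e^{-kU/4})$. For large $k$, therefore, $\zeta_j$ converges to a non-zero limit. Since $x_0\mapsto x_{N_k}$ is invertible, $\lambda^{-j}\zeta x_{N_j}$ converges to a non-zero linear functional of $x_0$. Its kernel in $\R^K$ is the required subspace. \hfill$\square$

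\end{document}
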